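# Wrong Limits, Divergence, and Sharp Error Bounds for the Zheng–Shi Iteration with Other Retractions

Claude

*Autonomous unpublished manuscript*

The iteration of Zheng and Shi for strict pseudocontractions uses a sunny nonexpansive retraction onto the domain. We study how far this hypothesis can be weakened. Suppose that the space is uniformly convex and uniformly smooth and that the domain admits no such retraction. We show that with any Lipschitz retraction, or with the metric projection, the iteration converges to a wrong fixed point for a suitable nonexpansive mapping, anchor, and parameter sequence. The mapping can be taken strictly pseudocontractive if the domain is finite dimensional or the space is 2-uniformly convex. In every uniformly convex, 2-uniformly smooth, non-Hilbert space of dimension at least three, the version with the metric projection can diverge for every admissible parameter sequence. We also find its exact worst-case error for a constant anchor, when the duality mapping is weakly sequentially continuous and the step lies in the Zheng–Shi range and is at most one.

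## 1. Introduction

Throughout, $E$ is a real smooth Banach space with normalized duality mapping $j$, and $C\subset E$ is nonempty, closed, and convex. A mapping $T:C\to C$ is nonexpansive if it is 1-Lipschitz. It is a $\lambda$-strict pseudocontraction if $B=I-T$ satisfies

$$\langle Bx-By,j(x-y)\rangle\ge\lambda\|Bx-By\|^2,\quad x,y\in C.\tag{1.1}$$

Given an anchor $u\in E$, one looks for $x^\dagger\in\operatorname{Fix}(T)$ such that

$$\langle u-x^\dagger,j(y-x^\dagger)\rangle\le0,\quad y\in\operatorname{Fix}(T).\tag{1.2}$$

Anchored methods go back to Halpern [2]; see [3–8] for Banach space, relaxed, and quantitative versions. There the anchor lies in the domain. Zheng and Shi [1] allow any $u\in E$. Their iterates may leave $C$, so a sunny nonexpansive retraction is applied before $T$. Assuming that (1.2) is solvable, they prove strong convergence to $x^\dagger$ in uniformly convex, 2-uniformly smooth spaces with weakly sequentially continuous $j$.

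The retraction is a severe hypothesis. In dimension at least three, only Hilbert spaces have norm-one projections onto all planes [9], or nonexpansive metric projections onto all closed convex sets [10]. These theorems and the theory of nonexpansive retracts [11–13] are the closest earlier work known to us. They do not decide whether the iteration needs the hypothesis. Indeed, (1.2) is solvable for every $C$ when $\operatorname{Fix}(T)$ is a segment, and for small steps the iterates approach $C$ whichever retraction is used.

In the present paper, we obtain three results. Theorem 3.2 shows that, if $C$ is not a sunny nonexpansive retract, then every Lipschitz retraction and the metric projection give a wrong limit for suitable data. Theorem 3.3 bounds the error caused by changing the retraction. Theorem 3.4 constructs divergent sequences, which show that this bound is sharp in dimension at least three, both for metric projections and for Lipschitz retractions in Hilbert space. The assumptions for each result are listed in Section 3. We work with Algorithm 3.5 of [1], a special case of the main algorithm there, so the counterexamples apply to that algorithm too.

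## 2. Preliminaries

From now on, $E$ is uniformly convex and uniformly smooth, and $\dim E\ge2$. We write $d(x)=\operatorname{dist}(x,C)$ and $t^\pm=\max\{\pm t,0\}$. A sequence $\{\alpha_n\}\subset(0,1)$ is *admissible* if $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

The space $E$ is 2-uniformly smooth with constant $K$ if

$$\|x+y\|^2\le\|x\|^2+2\langle y,jx\rangle+2K^2\|y\|^2,\quad x,y\in E.\tag{2.1}$$

In that case $j$ is $2K^2$-Lipschitz.

**Lemma 2.1** (see [11, 12]). *A mapping $Q:E\to C$ is a sunny nonexpansive retraction if and only if*

$$\langle x-Qx,j(y-Qx)\rangle\le0,\quad x\in E,\ y\in C.\tag{2.2}$$

We call a retraction $Q:E\to C$ *regular* if for each $\varepsilon>0$ there is $L_\varepsilon$ with

$$\|Qx-Qy\|\le L_\varepsilon\|x-y\|+\varepsilon d(x),\quad x,y\in E.\tag{2.3}$$

Lipschitz retractions are regular. A regular retraction is continuous, and $L=\max\{1,L_1\}$ satisfies

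$$\|Qx-y\|\le L\|x-y\|\quad(y\in C),\qquad\|x-Qx\|\le(1+L)d(x).\tag{2.4}$$

The metric projection $P=P_C$ is characterized by $\langle y-Px,j(x-Px)\rangle\le0$ for all $y\in C$. Put

$$s(E)=\sup\{\langle\nu,je\rangle:\ \|e\|=\|\nu\|=1,\ \langle e,j\nu\rangle=0\}.$$

Then $s(E)=0$ means that Birkhoff orthogonality is symmetric. For $\dim E\ge3$, this holds exactly in Hilbert spaces [14].

**Lemma 2.2.** *The metric projection is regular, and $\|Px-y\|\le\|x-y\|+s(E)d(x)$ for all $x\in E$ and $y\in C$.*

*Proof.* For $x,y\in E$, the vectors $x-Px$ and $x-Py$ have norm at most $d(x)+2\|x-y\|$, and their midpoint has norm at least $d(x)$. By uniform convexity, there is $\delta=\delta(\varepsilon)>0$ such that $\|Px-Py\|\le\varepsilon d(x)$ whenever $\|x-y\|\le\delta d(x)$. Otherwise $\|Px-Py\|\le(2+2/\delta)\|x-y\|$. This proves (2.3).

For the inequality, we may assume $x\notin C$ and $y\ne Px$. Let $\nu$ and $e$ be the unit vectors along $x-Px$ and $y-Px$. Then $t=-\langle e,j\nu\rangle\ge0$, and $e'=e+t\nu$ satisfies $\langle e',j\nu\rangle=0$. If $e'\ne0$, convexity of the norm gives $\langle\nu,je\rangle\le\langle\nu,je'\rangle/\|e'\|\le s(E)$. If $e'=0$, then $\langle\nu,je\rangle=-1$. Hence

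$$\|y-x\|\ge\langle y-x,je\rangle\ge\|y-Px\|-s(E)d(x).\qquad\square$$

A vector $v$ of a subspace $Y$ is *round in $Y$* if, for some $\kappa\in(0,1]$,

$$\|v+w\|^2\ge\|v\|^2+2\langle w,jv\rangle+\kappa\|w\|^2,\quad w\in Y.$$

Multiples of $v$ are then round with the same $\kappa$. In a 2-uniformly convex space every vector is round [15]. If $e$ is a round unit vector, $w\in Y$, and $\langle w,je\rangle=0$, then

$$\langle w,j(ae+w)\rangle\ge\tfrac12\left(\|ae+w\|^2-a^2\right)\ge\tfrac\kappa2\|w\|^2,\quad a\in\mathbb R.\tag{2.5}$$

**Lemma 2.3.** *If $\dim Y<\infty$, then $v\mapsto jv|_Y$ is a homeomorphism of $Y$ onto $Y^*$, and almost every $g\in Y^*$ is the image of a round vector.*

*Proof.* This mapping and its inverse are the gradients of the conjugate convex $C^1$ functions $\frac12\|\cdot\|_Y^2$ and $\psi=\frac12\|\cdot\|_{Y^*}^2$. By Alexandrov's theorem, $\psi$ has a second-order expansion at almost every $g$. For such $g=jv|_Y$, the quadratic growth of $\psi$ gives $M>0$ with

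$$\psi(g+f)\le\psi(g)+\langle v,f\rangle+M\|f\|^2,\quad f\in Y^*.$$

Taking conjugates yields $\frac12\|v+w\|^2\ge\frac12\|v\|^2+\langle w,g\rangle+\|w\|^2/(4M)$. $\square$

The first half of the next proof is close to the theory of optimal sets of Beauzamy and Maurey [13]. It ends with the minimization argument commonly used for Reich's theorem [3].

**Lemma 2.4.** *Suppose that $C$ is not a sunny nonexpansive retract of $E$. Then there are $p\in C$, unit vectors $e_1,\dots,e_N$, and numbers $\ell,c_1,\dots,c_N>0$ such that $p+\ell e_i\in C$, the functionals $je_i$ are linearly independent, and*

$$\sum_i c_i\langle y-p,je_i\rangle\le0,\quad y\in C.\tag{2.6}$$

*If $Y=\operatorname{span}(C-C)$ is finite dimensional, the $e_i$ can be chosen round in $Y$.*

*Proof.* For $y_1,\dots,y_m\in C$ and a probability vector $\beta$, let $z(\beta)$ minimize $\sum\beta_i\|y_i-x\|^2$ over $x\in E$. By uniform convexity, it is unique and depends continuously on $\beta$ and the $y_i$. It is characterized by $\sum\beta_ij(y_i-z(\beta))=0$.

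First, we show that some such point lies outside $C$. Suppose not, and fix $u\in E$. Each $\beta$ belongs to the closed set

$$\{\beta:\langle u-z(\beta),j(y_i-z(\beta))\rangle\le0\}$$

for some $i$ with $\beta_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, these sets have a common point. So for every finite $A\subset C$ there is $z_A\in C$ with $\langle u-z_A,j(y-z_A)\rangle\le0$ for $y\in A$. Equivalently,

$$\|z_A-y\|^2\le\langle u-y,j(z_A-y)\rangle,\quad y\in A.\tag{2.7}$$

In particular $\|z_A-y\|\le\|u-y\|$. By weak compactness, some $u'\in C$ satisfies $\|u'-y\|\le\|u-y\|$ for all $y\in C$. Such a point $u'$ exists for every $u\in E$.

Take limits along an ultrafilter containing all tails of the directed family of sets $A$. The function $x\mapsto\lim\|z_A-x\|^2$ is convex, continuous, and coercive, so it has a minimizer $z$ on $E$. Replacing $z$ by $z'$, we may assume $z\in C$. Uniform smoothness and minimality give $\lim\langle u-z,j(z_A-z)\rangle=0$. Now (2.7) with $y=z$ gives $z_A\to z$. Hence $\langle u-z,j(y-z)\rangle\le0$ for all $y\in C$. Since $u$ was arbitrary, Lemma 2.1 gives a contradiction.

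Thus some $z(\beta)\notin C$. We may assume that all $\beta_i>0$, and necessarily $m\ge2$. Let $p$ minimize the same sum over $C$, and put $v_i=\beta_i(y_i-p)$. Then $f=\sum jv_i$ is nonzero, and $f\le0$ on $C-p$.

If $\dim Y<\infty$, continuity allows us to take the $y_i$ in the relative interior of $C$. The $v_i$ are then interior, in $Y$, to the cone generated by $C-p$. Consider the affine space of tuples $(g_i)\in(Y^*)^m$ with $\sum g_i=f|_Y$. Each coordinate maps it onto $Y^*$, since $m\ge2$. By Lemma 2.3, almost every tuple consists of images of round vectors. So we can replace the $v_i$ by nearby round vectors of the cone, keeping $f|_Y$ unchanged and $f\neq0$.

In either case, Carathéodory's theorem for cones expresses $f$ as a positive combination of linearly independent $jv_i$. Normalizing these $v_i$ completes the proof. $\square$

**Lemma 2.5** (see [4]). *Let $\{\alpha_n\}$ be admissible, and let $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\xi_n+\rho_n$ for large $n$, where $\rho_n\ge0$ and $\sum\rho_n<\infty$. Then $\limsup s_n\le\limsup\xi_n$.*

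## 3. Main Results

We use the following assumptions, of which only the first is always in force:

(H1) $E$ is uniformly convex and uniformly smooth, $0<\eta<1$, $\lambda>0$, and $k>0$;

(H2) $E$ is 2-uniformly smooth with constant $K$;

(H3) $j$ is weakly sequentially continuous, $k<\lambda/K^2$, and $k\le1$.

Together these are the assumptions of [1] on the space and the constants, with $k\le1$ added. The added condition is automatic when $\lambda\le1/2$.

**Algorithm 3.1.** Given a retraction $Q:E\to C$, an anchor $u\in E$, and $x_0\in C$, set

$$x_{n+1}=\alpha_nu+(1-\eta-\alpha_n)x_n+\eta\left[(1-k)Qx_n+kTQx_n\right].\tag{3.1}$$

We write $S=(1-k)I+kT$.

**Theorem 3.2.** *Suppose that $C$ is not a sunny nonexpansive retract of $E$, and let $Q$ be any regular retraction onto $C$. Then there exist a nonexpansive $T:C\to C$, points $u\in E$ and $x_0\in C$, and an admissible $\{\alpha_n\}$ such that (1.2) has a unique solution, but (3.1) converges strongly to a different fixed point of $T$.*

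*If $C$ is finite dimensional or $E$ is 2-uniformly convex, then $T$ can also be taken to be a $\lambda$-strict pseudocontraction.*

*Proof.* Apply Lemma 2.4, translate so that $p=0$, and put $g_i=je_i$. Let $L$ be as in (2.4).

*Step 1: the accumulated effect of $Q$.* Put $U=(1-\eta)I+\eta Q$. Then $d(Ux)\le(1-\eta)d(x)$ and $\|Ux-x\|\le\eta(1+L)d(x)$. Hence $Gx=\lim U^mx$ exists and lies in $C$, and

$$\|Gx-U^mx\|\le(1+L)(1-\eta)^md(x).\tag{3.2}$$

By induction, each $U^m$ satisfies (2.3), with other constants $L_\varepsilon$. By (3.2) and $d(y)\le d(x)+\|x-y\|$, so does $G$. Since $d(aw)\le a\|w\|$, the functions

$$\varphi_{i,a}(w)=g_i(G(aw))/a,\quad a>0,$$

are uniformly equicontinuous on bounded sets. By (2.6),

$$\sum_ic_i\varphi_{i,a}(w)\le0.\tag{3.3}$$

*Step 2: the mapping $T$.* Let $e$ be one of the $e_i$, and let $g=je$. For $0<t\le\min\{1,1/(2k)\}$, define

$$Rx=\min\{g(x)^+,\ell\}\,e,\qquad T=(1-t)I+tR.$$

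The mappings $R$, $T$, and $S=(1-kt)I+ktR$ are nonexpansive on $E$ and map $C$ into $C$. We have $\operatorname{Fix}(T)=[0,\ell]e$, and the unique solution of (1.2) is $x^\dagger=Ru$.

Under either additional hypothesis of the theorem, $e$ is round in $\operatorname{span}(C-C)$. For $x,y\in C$, write $x-y=ae+w$ with $g(w)=0$. Then $D=(I-R)x-(I-R)y$ equals $\omega(x-y)+(1-\omega)w$ for some $\omega\in[0,1]$. By (2.5),

$$\langle D,j(x-y)\rangle\ge\omega\|x-y\|^2+(1-\omega)\tfrac\kappa2\|w\|^2\ge\tfrac\kappa2\|D\|^2.$$

So in these cases $T$ is a $\lambda$-strict pseudocontraction whenever $t\le\kappa/(2\lambda)$.

Put $W=(1-\eta)I+\eta SQ$, so that (3.1) reads

$$x_{n+1}=Wx_n+\alpha_n(u-x_n).$$

Let $\varepsilon>0$. We claim that, for all sufficiently small $t$, every orbit $z_m=W^mx$ satisfies

$$\|z_m\|\le(L+2)\|x\|,\qquad z_m-Rz_m\to0,\qquad\limsup\|Rz_m\|\le\big(g(Gx)+\varepsilon\|x\|\big)^+.\tag{3.4}$$

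Set $\mu=\eta kt\le\eta/2$ and $V=(1-\eta)I+\eta S=(1-\mu)I+\mu R$. Since $d(z_m)\le(1-\eta)^m\|x\|$, we have

$$\|z_{m+1}-Vz_m\|\le\eta\|Qz_m-z_m\|\le\tfrac\eta2\beta_m,\qquad\beta_m:=2(1+L)(1-\eta)^m\|x\|.$$

The first assertion follows because $V$ is nonexpansive and $V0=0$. Since $RV=R$, we also have

$$\|z_{m+1}-Rz_{m+1}\|\le(1-\mu)\|z_m-Rz_m\|+\eta\beta_m,$$

which gives the second. For $\gamma_m=g(z_m)$, we obtain

$$\gamma_{m+1}+\beta_{m+1}\le(1-\mu)\gamma_m+\mu\gamma_m^++(1-\tfrac\eta2)\beta_m\le(\gamma_m+\beta_m)^+.$$

Thus $\|Rz_{m'}\|\le(\gamma_m+\beta_m)^+$ for $m'\ge m$. Fix $m$ with $3(1+L)(1-\eta)^m\le\varepsilon/2$, and put $\Delta_l=\|z_l-U^lx\|$. By (3.2),

$$\gamma_m+\beta_m\le g(Gx)+\Delta_m+\tfrac\varepsilon2\|x\|.$$

Since $\|Wz-Uz\|\le2\mu L\|z\|$, for every $\varepsilon'>0$ we have

$$\Delta_{l+1}\le2\mu L(L+2)\|x\|+(1+L_{\varepsilon'})\Delta_l+\varepsilon'\|x\|.$$

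By induction on $l$, $\sup_{x\ne0}\Delta_l/\|x\|\to0$ as $t\to0$. This proves (3.4).

*Step 3: the direction and the anchor.* The open set $\Omega=\{w:g_i(w)>0\text{ for all }i\}$ is nonempty, because the $g_i$ are linearly independent. We find an index $i$, a point $u\in\Omega$, numbers $\rho\ge0$ and $\varepsilon>0$, and an admissible sequence $\{a_q\}$ such that

$$a_q\big(\varphi_{i,a_q}(w)+2\varepsilon\big)^+\le\rho\,a_{q+1},\quad w\in\Sigma:=u+[0,\rho]e_i.\tag{3.5}$$

Suppose first that $\liminf_{a\to0}\varphi_{i,a}(u)<0$ for some $i$ and some $u\in\Omega$. Take $\rho=0$, a small $\varepsilon$, and numbers $a\to0$ with $\varphi_{i,a}(u)\le-2\varepsilon$. Repeating each of them often enough gives an admissible sequence.

Otherwise, (3.3) forces $\varphi_{i,a}(w)\to0$ as $a\to0$, for all $i$ and all $w\in\Omega$. Take $i=1$, any $u\in\Omega$, and $\rho>0$ with $\Sigma\subset\Omega$. By equicontinuity, the convergence is uniform on the compact set $\Sigma$. Then (3.5) holds with $\varepsilon=\rho/6$ and $a_q=1/(q+q_0)$, for large $q_0$.

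*Step 4: the parameters.* Let $e=e_i$ and $M=\|u\|+\rho+1$. Choose $\delta\in(0,1]$ such that $\varphi_{i,a}(w')\le\varphi_{i,a}(w)+\varepsilon$ whenever $a>0$, $w\in\Sigma$, and $\|w'-w\|\le\delta$. Choose $t$ as in Step 2, so small that (3.4) holds with $\varepsilon/M$ in place of $\varepsilon$. After discarding finitely many terms, we have $\rho a_q\le\ell$ and $(\rho+1)a_q\le\delta/2$.

Starting from $x_0=0$ and $n_0=0$, we construct $\{\alpha_n\}$ and increasing times $n_q$ with

$$\operatorname{dist}\big(x_{n_q},[0,\rho a_q]e\big)<\frac{\delta a_q}{2L}.\tag{3.6}$$

Suppose that (3.6) holds for $x=x_{n_q}$, and let $y$ be the nearest point of that segment. Then $\|x\|\le\delta/2$. Since $Sy=y$, we also have $\|Wx-y\|\le L\|x-y\|\le\delta a_q/2$. Set $\alpha_{n_q}=a_q$. Then

$$x_{n_q+1}=a_qw',\qquad w'=\Big(u+\frac y{a_q}\Big)+\frac{Wx-y}{a_q}-x.$$

So $w'$ lies within $\delta$ of $\Sigma$, and $\|w'\|\le M$. By (3.4) and (3.5), the distance from $z_m=W^m(a_qw')$ to $[0,\rho a_{q+1}]e$ tends to zero. Fix $m$ for which it is less than $\delta a_{q+1}/(2L)$.

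Since $W$ is continuous, we can choose the next $m$ parameters in $(0,a_q)$ so small that (3.6) holds at $n_{q+1}=n_q+1+m$ and the corresponding iterates lie within $a_q$ of $z_1,\dots,z_m$.

The resulting sequence $\{\alpha_n\}$ is admissible, and

$$\|x_n\|\le\big((L+2)M+1\big)a_q,\quad n_q<n\le n_{q+1}.$$

Hence $x_n\to0\in\operatorname{Fix}(T)$. But $g(u)>0$, so $x^\dagger=Ru\ne0$. $\square$

Next, we estimate the size of the error.

**Theorem 3.3.** *Assume (H1)–(H3). Let $\sigma\ge0$, and let $Q$ be a retraction onto $C$ such that*

$$\|Qx-y\|\le\|x-y\|+\sigma d(x),\quad x\in E,\ y\in C.\tag{3.7}$$

*If $T$ is a $\lambda$-strict pseudocontraction, $x^\dagger$ solves (1.2), and $\{\alpha_n\}$ is admissible, then (3.1) satisfies*

$$\limsup\|x_n-x^\dagger\|\le\sigma\,d(u).$$

*Proof.* By (1.1) and (2.1), for $h>0$,

$$\|(I-hB)x-(I-hB)y\|^2\le\|x-y\|^2-2h(\lambda-K^2h)\|Bx-By\|^2.\tag{3.8}$$

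So $S$ and $V=I-\eta kB$ are nonexpansive. They map $C$ into $C$ because $k\le1$.

Consider only $n$ so large that $\alpha_n\le1-\eta$. Put $d_n=d(x_n)$ and $r_n=\|x_n-x^\dagger\|$. Let $\xi_n=\langle u-x^\dagger,j(x_{n+1}-x^\dagger)\rangle/r_{n+1}$, with $\xi_n=0$ if $r_{n+1}=0$. Convexity of $d$ and (3.7) give

$$d_{n+1}\le(1-\eta-\alpha_n)d_n+\alpha_nd(u),\qquad r_{n+1}\le(1-\alpha_n)r_n+\eta\sigma d_n+\alpha_n\xi_n.$$

Hence $d_n\to0$, and $b_n=r_n+\sigma d_n$ satisfies

$$b_{n+1}\le(1-\alpha_n)b_n+\alpha_n\big(\sigma d(u)+\xi_n\big).\tag{3.9}$$

Since $\xi_n\le\|u-x^\dagger\|$, the sequence $\{x_n\}$ is bounded.

Put $y_n=Qx_n$. Then $\|x_n-y_n\|\le(2+\sigma)d_n\to0$, so $y_{n+1}-Vy_n\to0$. Consequently $y_{n+m}-V^my_n\to0$ for each $m$. For $y\in C$, the numbers $\|V^my-V^{m+1}y\|^2$ are nonincreasing in $m$, and by (3.8) their sum is at most a constant times $\|y-x^\dagger\|^2$. So they tend to zero uniformly on bounded sets. It follows that $y_n-Vy_n\to0$.

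By the demiclosedness principle [16], all weak cluster points of $\{x_n\}$ lie in $\operatorname{Fix}(T)$. The weak sequential continuity of $j$ and (1.2) now give

$$\limsup\langle u-x^\dagger,j(x_n-x^\dagger)\rangle\le0.$$

Given $\varepsilon>0$, for large $n$ we therefore have either $b_{n+1}\le2\varepsilon$ or $\xi_n\le\varepsilon$. Together with (3.9), this gives

$$\big(b_{n+1}-\sigma d(u)-2\varepsilon\big)^+\le(1-\alpha_n)\big(b_n-\sigma d(u)-2\varepsilon\big)^+.$$

Since $\sum\alpha_n=\infty$ and $\varepsilon$ is arbitrary, the result follows. $\square$

In Theorem 3.2 the sequence $\{\alpha_n\}$ is constructed. In the next theorem it is prescribed.

**Theorem 3.4.** *Assume (H1) and (H2). Let $X\subset E$ be a three-dimensional subspace, and let $e$ be a unit vector that is round in $X$. Let $h\in X^*$ and $\nu\in X$ satisfy*

$$h(e)=0,\qquad h(\nu)=1,\qquad\sigma:=\langle\nu,je\rangle>0.$$

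*Let $Q$ be a retraction onto $C=\{x\in X:h(x)\le0\}$ with $Qx=x-h(x)^+\nu$ for $x\in X$.*

*Then, for every admissible $\{\alpha_n\}$, there are a $\lambda$-strict pseudocontraction $T:C\to C$ and $u\in X$ with $h(u)=1$ such that $x^\dagger=0$ solves (1.2), and (3.1) with $x_0=0$ satisfies*

$$\liminf\|x_n\|\le\eta\sigma<\sigma\le\limsup\|x_n\|.$$

*If $\sup\alpha_{n+1}/\alpha_n<\infty$, one can also arrange that $\liminf\|x_n\|=0$.*

*Proof.* Put $\zeta=\nu-\sigma e$, and choose $\tau\in X\setminus\{0\}$ with $h(\tau)=\langle\tau,je\rangle=0$. Write points of $X$ as $x=-ae+b\tau+c\zeta$, so that $h(x)=c$. For a $2\varepsilon$-Lipschitz function $\theta:\mathbb R\to[0,\infty)$ with $\theta(0)=0$, define

$$Bx=t\big(b\tau+(c+\theta(b))\zeta\big),\qquad T=I-B,\qquad0<t\le1.$$

Then $T(C)\subset C$ and $\operatorname{Fix}(T)=\mathbb Re$.

First, we verify (1.1). Write $x-y=a'e+w$ with $w\in\operatorname{span}\{\tau,\zeta\}$. Then $Bx-By=t(w+w')$, where $w'$ is a multiple of $\zeta$. Fix $\varepsilon>0$, independently of $\theta$, so small that

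$$\|w'\|\le\min\{1,\kappa/(8K^2)\}\,\|w\|.$$

Since $\langle\zeta,je\rangle=0$ and $j$ is $2K^2$-Lipschitz,

$$|\langle w',j(x-y)\rangle|=|\langle w',j(a'e+w)-j(a'e)\rangle|\le\tfrac\kappa4\|w\|^2.$$

Together with (2.5), this gives

$$\langle Bx-By,j(x-y)\rangle\ge\tfrac{t\kappa}4\|w\|^2\ge\tfrac\kappa{16t}\|Bx-By\|^2.$$

Fix $t\le\min\{1,\kappa/(16\lambda)\}$ such that $\mu=\eta kt<\min\{\eta,1-\sup\alpha_n\}$. Then (1.1) holds.

Take $\Gamma\ge1$, with $\Gamma\ge\sup\alpha_{n+1}/\alpha_n$ if this supremum is finite. Put $M=\Gamma/(\mu\varepsilon)$ and $u=M\tau+\zeta$. Then $\langle u,je\rangle=0$, so $x^\dagger=0$. In coordinates, (3.1) becomes

$$\begin{aligned}a_{n+1}&=(1-\alpha_n)a_n+\eta\sigma c_n^+,\\b_{n+1}&=(1-\alpha_n-\mu)b_n+M\alpha_n,\\c_{n+1}&=(1-\alpha_n)c_n+\alpha_n-\eta c_n^++\mu c_n^--\mu\theta(b_n).\end{aligned}\tag{3.10}$$

The sequence $\{b_n\}$ does not depend on $\theta$. It tends to zero and satisfies $b_n\ge M\alpha_{n-1}>0$ for $n\ge1$. For large $n$,

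$$|c_{n+1}|\le(1-\mu)|c_n|+\alpha_n+\mu\theta(b_n).$$

So $c_n\to0$. Since $a_n\ge0$, we get $\|x_n\|-a_n\to0$. We now compare two kinds of function $\theta$.

*(a) Suppose that $\theta(b)=0$ for small $b>0$.* For large $n$, (3.10) gives

$$a_{n+1}+\sigma c_{n+1}\ge(1-\alpha_n)(a_n+\sigma c_n)+\sigma\alpha_n.$$

By Lemma 2.5, $\liminf\|x_n\|\ge\sigma$.

*(b) Suppose that $\theta(b)=\varepsilon b$ for small $b>0$.* For large $n$,

$$c_{n+1}\le(1-\eta)c_n^++\alpha_n-\Gamma\alpha_{n-1}.\tag{3.11}$$

Thus $\rho_n=(c_n-\alpha_{n-1})^+$ eventually satisfies $\rho_{n+1}\le(1-\eta)\rho_n$, and so is summable. Since $c_n^+\le\alpha_{n-1}+\rho_n$,

$$a_{n+1}+\eta\sigma\alpha_n\le(1-\alpha_n)(a_n+\eta\sigma\alpha_{n-1})+\eta\sigma\alpha_n(1+\alpha_{n-1})+\eta\sigma\rho_n.$$

By Lemma 2.5, $\limsup\|x_n\|\le\eta\sigma$. If the ratios $\alpha_{n+1}/\alpha_n$ are bounded, then (3.11) shows that $c_n^+$ is summable, and so $x_n\to0$.

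Finally, we alternate between (a) and (b). Start with $\theta_0=0$ and $\delta_0=1$. Suppose that $\theta_q$ has one of the two forms on $[0,\delta_q/2]$. Choose $n_q>q$ at which the orbit for $\theta_q$ satisfies the corresponding bound up to $1/(q+1)$. Take

$$0<\delta_{q+1}<\min\{\delta_q/2,b_1,\dots,b_{n_q}\}.$$

Let $\theta_{q+1}$ agree with $\theta_q$ outside $(0,\delta_{q+1})$, have the other form on $[0,\delta_{q+1}/2]$, and be affine in between. These functions are nonnegative and $2\varepsilon$-Lipschitz. They converge to a function $\theta$ that agrees with $\theta_q$ at $b_0,\dots,b_{n_q}$. The orbit for $\theta$ therefore agrees with the orbit for $\theta_q$ up to time $n_q$, for every $q$. This proves the theorem. $\square$

**Algorithm 3.5.** For an arbitrary nonempty closed convex set $C$, generate $\{x_n\}$ by (3.1) with $Q=P_C$.

**Corollary 3.6.** *Assume (H1) and (H2), let $\dim E\ge3$, and let $\{\alpha_n\}$ be admissible.*

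(i) *If $E$ is not a Hilbert space and $0<\sigma_0<s(E)$, then there are $C$, a $\lambda$-strict pseudocontraction $T$, and points $u,x_0$ with $d(u)=1$ such that (1.2) has a solution $x^\dagger$, Algorithm 3.5 does not converge even weakly, and $\limsup\|x_n-x^\dagger\|>\sigma_0$.*

(ii) *If (H3) also holds, then Algorithm 3.5 satisfies*

$$\limsup\|x_n-x^\dagger\|\le s(E)\operatorname{dist}(u,C)$$

*whenever $T$ is a $\lambda$-strict pseudocontraction and $x^\dagger$ solves (1.2). The constant $s(E)$ is best possible.*

*Proof.* Choose unit vectors $e,\nu$ with $\langle e,j\nu\rangle=0$ and $\langle\nu,je\rangle>\sigma_0$, and a three-dimensional subspace $X$ containing them. By Lemma 2.3, there are unit vectors $e'\to e$ that are round in $X$. Let $\nu'$ be the unit vector along $\nu-P_{\mathbb Re'}\nu$. Then $\langle e',j\nu'\rangle=0$ and $\nu'\to\nu$. So we may assume that $e$ is round in $X$.

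Take $h=j\nu|_X$ in Theorem 3.4. The characterization of the metric projection gives $P_Cx=x-h(x)^+\nu$ on $X$, and so $d(u)=1$. The iterates remain in $X$, where weak and strong convergence coincide. This proves (i). Part (ii) follows from Lemma 2.2, Theorem 3.3, and (i). $\square$

For example, (i) applies to $L^p[0,1]$ with $2<p<\infty$, and $\ell_p^3$ meets the requirements on the space in both parts.

**Corollary 3.7.** *Let $E$ be a Hilbert space, assume (H1)–(H3), and let $L>1$. Let $Q$ be an $L$-Lipschitz retraction, $T$ a $\lambda$-strict pseudocontraction with a fixed point, and $\{\alpha_n\}$ admissible. Then (3.1) satisfies*

$$\limsup\|x_n-x^\dagger\|\le\sqrt{L^2-1}\,\operatorname{dist}(u,C).$$

*If $\dim E\ge3$, then for every admissible $\{\alpha_n\}$ there are such $C,Q,T,u,x_0$ for which equality holds and $\{x_n\}$ diverges.*

*Proof.* We verify (3.7) with $\sigma=\sqrt{L^2-1}$. If $y=Px$, it follows from $L-1\le\sigma$. Otherwise, parametrize the line from $Px$ to $y$ by arclength, with origin at the foot of the perpendicular from $x$. Let $b\le d(x)$ be the length of this perpendicular. The points $Px$ and $y$ have parameters $0\le s_0<s_1\le\|x-y\|$, and

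$$\|Qx-y\|\le L\sqrt{s^2+b^2}-s+s_1,\quad s_0\le s\le s_1.$$

There are three cases.

- If $s_0\le b/\sigma\le s_1$, take $s=b/\sigma$. The right side equals $\sigma b+s_1$.
- If $b/\sigma<s_0$, then $s_0\ge d(x)/L$. Take $s=s_0$ and use $L-1/L\le\sigma$.
- If $b/\sigma>s_1$, then $\|x-y\|\le Lb/\sigma$, so $(L-1)\|x-y\|\le\sigma b$.

Thus (3.7) holds, and Theorem 3.3 applies with $x^\dagger=P_{\operatorname{Fix}(T)}u$.

For equality, take orthonormal vectors $e,\tau,\zeta$ with span $X$. Put $h=\langle\cdot,\zeta\rangle$ and $\nu=\zeta+\sigma e$. Let $Q$ be the orthogonal projection onto $X$ followed by $x\mapsto x-h(x)^+\nu$. It is $L$-Lipschitz, because $x\mapsto x-h(x)\nu$ has norm $\sqrt{1+\sigma^2}=L$. Now apply Theorem 3.4, in which $d(u)=1$. $\square$

**Corollary 3.8.** *Assume (H1)–(H3), and let $\dim E\ge3$. The following are equivalent, where $T$ ranges over the $\lambda$-strict pseudocontractions.*

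(i) *$E$ is a Hilbert space.*

(ii) *For some admissible $\{\alpha_n\}$, Algorithm 3.5 converges for all $C,T,u,x_0$ for which (1.2) is solvable.*

(iii) *Every $C$ admits a regular retraction such that, for all $T,u,x_0$ and all admissible $\{\alpha_n\}$, (3.1) converges to the solution of (1.2) whenever it exists.*

*Proof.* Theorem 3.3 with $Q=P_C$ and $\sigma=0$ shows that (i) implies (ii) and (iii). By Corollary 3.6, (ii) implies (i).

If (iii) holds, then by Theorem 3.2 every two-dimensional subspace $C$ admits a sunny nonexpansive retraction $Q$. For a subspace, (2.2) says that $\langle x-Qx,jy\rangle=0$ for all $y\in C$. This linear condition determines $Qx$, so $Q$ is a linear projection of norm one. Kakutani's theorem [9] gives (i). $\square$
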